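# COMPETING WITH THE BEST NEAREST NEIGHBOR ESTIMATE OF A BOUNDED MULTIVARIATE DENSITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on the cube $Q=[0,1]^p$. All that is known of $f$ is that it lies in the class $\mathcal F$ of Borel densities with $a\le f\le b$ on $Q$, where $0\le a<1<b$. Let $r_1(z)\le\dots\le r_n(z)$ be the distances from $z$ to the observations, and let $R(\hat f,f)=E\int_Q(\hat f-f)^2$ be the risk of an estimate. The smallest risk obtainable from the first $k$ distances is

$$R_k^*(f)=\inf_\phi\; E\int_Q\{\phi(r_1(z),\dots,r_k(z))-f(z)\}^2\,dz, \tag{1.1}$$

where $\phi$ ranges over all Borel functions. The best $\phi$ depends on $f$. We ask whether one can do as well without knowing $f$, that is, whether the regret

$$\Delta(n,k)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \{R(\hat f,f)-R_k^*(f)\} \tag{1.2}$$

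tends to zero. Here $\hat f$ may use the sample in any way. The constant estimate $1$ shows that $\Delta(n,k)\le V=(b-1)(1-a)$, and the uniform density shows that $\Delta(n,k)\ge0$.

Loftsgaarden and Quesenberry (1965) proposed the rule $\phi=k/\{(n+1)vr_k^p\}$, with $v$ the volume of the unit ball, and proved it consistent. They left open its efficiency in finite samples and the choice of $k$, and they regarded the metric as immaterial. Fukunaga and Hostetler (1973), Moore and Yackel (1977) and Mack and Rosenblatt (1979) studied this rule and weighted forms of it; see Biau and Devroye (2015). For kernel estimates, Stone (1984) and Devroye and Lugosi (2001) showed how to compete, without smoothness assumptions, with the best member of a prescribed family. In (1.1) no family is prescribed.

The closest results concern discrete data. Following Good (1953) and Robbins (1956), Orlitsky and Suresh (2015) showed that one can compete with the best function of the count of a symbol, uniformly over discrete distributions. See also Valiant and Valiant (2016) and Han, Niles-Weed, Shen and Wu (2025). Weissman et al. (2005) compete with the best sliding window denoiser on a finite alphabet, for windows of logarithmic length. A distance, unlike a count, can carry unlimited information, and we know of no earlier result of this kind for (1.1).

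Our main result is a transition. For Euclidean distance, $p\ge2$ and $a>0$,

$$\Delta(n,k)\to0\ \text{ if }\ \frac{k}{(\log n)^p}\to0,\qquad\quad \Delta(n,k)\to V\ \text{ if }\ \frac{k}{(\log n)^p}\to\infty. \tag{1.3}$$

Below the threshold, a single estimator matches every function of the $k$ distances, even one designed for the true density (Section 3). Above it, no estimator has asymptotically smaller worst case regret than the constant $1$ (Section 4). The reason is that averaging over spheres smooths an arbitrary bounded function, so that $k$ distances reveal only about $k^{1/p}$ bits concerning $z$. Once this exceeds $\log n$, a rule that knows $f$ can recognize where it is.

The metric turns out to matter. For any norm, any $a\ge0$ and any fixed $k$, we show in Section 5 that $\Delta(n,k)\to0$ if and only if the unit ball has no facet. Thus the $\ell_q$ norms with $1<q<\infty$ succeed when $p\ge2$, while $\ell_1$, $\ell_\infty$ and the real line fail already at $k=1$. In Section 6, under the assumptions of (1.3), an explicit estimator is shown to match every function of the single distance $r_k$ throughout the range $k/n\to0$.

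These comparisons are additive, and their content lies in the uniformity over $f$. They do not assert that ratios of risks tend to one. When $a=0$ the second half of (1.3) still holds, but we prove the first half only for $k=o((\log n)^{(p+1)/2})$. The estimator of Section 3 involves a very large finite search and is not meant for computation.

**2. Preliminaries and notation.** Distances are measured in a norm $|\cdot|_K$ whose unit ball $K$ has volume $v$. Positive constants $c,C$ depend only on $K,a,b$, and $n$ is taken large. We put $f=0$ outside $Q$, write $|G|$ for the volume of a set, and write $\|\cdot\|$ for $L^2$ norms. The inequalities of Hoeffding, Chernoff, Bernstein and McDiarmid are used as in Boucheron, Lugosi and Massart (2013). The last says that if changing the $i$th of several independent arguments changes $Z$ by at most $c_i$, then each tail of $Z-EZ$ at $x$ is at most $\exp(-2x^2/\sum c_i^2)$.

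Let $\sigma$ be the law of $U/|U|_K$ for $U$ uniform on $K$. Put

$$t_i(z)=nv\,r_i(z)^p,\qquad \rho(t)=(t/nv)^{1/p},\qquad \lambda_z(t)=\int f(z+\rho(t)u)\,\sigma(du). \tag{2.1}$$

We call $\lambda_z$ the *profile* at $z$. By polar coordinates, $nv|X_1-z|_K^p$ has density $\lambda_z/n$. Always $\lambda_z\le b$. For $z\in Q$, one orthant of a small ball about $z$ lies in $Q$. Hence, if $a>0$, there is a constant $a_0>0$ such that

$$\lambda_z(t)\ge a_0\qquad(z\in Q,\ t\le cn). \tag{2.2}$$

Let $\hat\sigma$ be the Fourier transform of $\sigma$, and put $e_\xi(s)=\hat\sigma(s^{1/p}\xi)$ for $0\le s\le1$. Operators on $L^2[0,1]$ act on $L^2[0,T]$ through $t=Ts$. The function $z\mapsto\lambda_z(T\,\cdot)$ takes values in $L^2[0,1]$, and its Fourier transform is that of $f$ multiplied by $e_\xi$. Since $\int f^2\le b$, Plancherel's theorem gives, for every orthogonal projection $P$,

$$\int_Q\|\lambda_z-P\lambda_z\|^2_{L^2[0,T]}\,dz\le bT\,\sup_\xi\|e_\xi-Pe_\xi\|^2 . \tag{2.3}$$

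This is the usual $L^2$ treatment of spherical means (Stein (1993)).

For Euclidean distance, $\hat\sigma(\xi)=\Omega(|\xi|)$ with $\Omega$ a normalized Bessel function. All derivatives of $\Omega$ are bounded by $1$, and the classical asymptotics give

$$|\Omega(y)|+|\Omega'(y)|\le C(1+y)^{-(p-1)/2},\qquad \int_{y/2}^y\Omega(x)^2x^{p-1}dx\ge cy\quad(y\text{ large}). \tag{2.4}$$

Let $P_D$ be the projection onto polynomials in $s^{1/p}$ of degree less than $D$. Let $\Pi_J$ be averaging over $J$ equal intervals, and put $\omega(J)=\sup_\xi\|e_\xi-\Pi_Je_\xi\|^2$.

LEMMA 2.1. *For Euclidean distance and $p\ge2$, we have $\sup_\xi\|e_\xi-P_De_\xi\|^2\le CD^{1-p}$ and $\omega(J)\le C/J$.*

Proof. If $|\xi|\le D/e^2$, the Taylor polynomial of $\Omega$ approximates $e_\xi$ within $|\xi|^D/D!\le e^{-D}$. Otherwise (2.4) gives
$$\|e_\xi\|^2\le C\int_0^1(x|\xi|)^{1-p}x^{p-1}dx\le CD^{1-p}.$$

For the second claim let $\xi\ne0$ and $y_i=(i/J)^{1/p}|\xi|$. On the $i$th interval, $i\ge2$, we have $|e_\xi|\le Cy_i^{-1/2}$ and $|e_\xi'|\le Cy_i^{1/2}J/i$. The squared oscillation there is at most $Ci^{-1}\min(i/y_i,\,y_i/i)$. Since $i/y_i$ is proportional to $i^{1-1/p}$, summation over dyadic blocks of $i$ bounds the total by $C$. The first interval contributes at most $1/J$ to $\omega(J)$. ∎

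The next lemma is the source of the exponent $p$ in (1.3).

LEMMA 2.2. *For Euclidean distance and $p\ge2$, let $T,\delta>0$ and let $D$ be a power of two. For each $f\in\mathcal F$ there is a set $G\subset Q$ with*
$$|Q\setminus G|\le CT/(\delta D^p)$$
*whose profiles are covered by $e^{C_0D}$ balls of squared radius $3\delta D$ in $L^2[0,T]$. Here $C_0$ depends only on $p$.*

Proof. Write $D=2^d$ and $D_i=2^{-i}D$, with the convention $P_{1/2}=0$. Let $G$ consist of the $z\in Q$ for which
$$\|\lambda_z-P_{D_i}\lambda_z\|^2\le2^{ip}\delta D\qquad(0\le i\le d+1).$$
By (2.3), Lemma 2.1 and Markov's inequality,
$$|Q\setminus G|\le\sum_i\frac{CTD_i^{1-p}}{2^{ip}\delta D}\le\frac{CT}{\delta D^p}.$$

For $z\in G$ and $0\le i\le d$, the component $(P_{D_i}-P_{D_{i+1}})\lambda_z$ lies in a space of dimension at most $D_i$ and has squared norm at most $2^{(i+1)p}\delta D$. Such vectors admit a net of squared mesh $\delta D_i$ with at most $(3\cdot2^{\{(i+1)p+i\}/2})^{D_i}$ elements. The product of these numbers is at most $e^{C_0D}$. By orthogonality, the sums of net points approximate $\lambda_z$ with squared error at most $\delta D+\sum_i\delta D_i\le3\delta D$. ∎

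Two elementary facts complete the preparation. Put $\tau(k,T)=\int f(z)\Pr\{t_k(z)>T\}\,dz$.

LEMMA 2.3. *Let $T\le cn$. Then $\tau(k,T)\le Ck/T$. If $a>0$ and $T\ge2k/a_0$, then $\tau(k,T)\le e^{-a_0T/8}$.*

Proof. Divide $Q$ into at most $Cn/T$ cubes of diameter at most $\rho(T)$, and draw a further observation $X_0$. If $t_k(X_0)>T$, the cube containing $X_0$ holds at most $k$ of the $n+1$ points. At most $Ckn/T$ points lie in such cubes, so exchangeability gives the first bound. The second follows from (2.2) and Chernoff's inequality. ∎

LEMMA 2.4. *Let $g_1,\dots,g_H$ be fixed functions from $Q$ to $[0,b+1]$. Given $m$ observations from $f$, let $\hat g$ minimize $\int g^2-(2/m)\sum g(X_i)$ among them. Then*
$$E\|\hat g-f\|^2\le\min_j\|g_j-f\|^2+C\sqrt{(\log 2H)/m}.$$

Proof. The criterion, that of Rudemo (1982), has mean $\|g-f\|^2-\|f\|^2$. Hoeffding's inequality bounds the expectation of its largest deviation by $C\sqrt{(\log 2H)/m}$. ∎

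**3. An estimator that matches the best rule.** Fix an integer $T$ with $1\le T\le(\log n)^p$, and let $N_z$ be the set of those $t_i(z)$ that lie in $[0,T]$. It is nearly a Poisson process with intensity $\lambda_z$. Relative to the law $\pi$ of the unit rate process on $[0,T]$, a Poisson process with intensity $\theta$ has density
$$\ell_\theta(N)=\exp\Big(T-\int_0^T\theta\Big)\prod_{t\in N}\theta(t).$$
The usual coupling and the exponential formula give

$$\int|\ell_\theta-\ell_\lambda|\,d\pi\le2\int_0^T|\theta-\lambda|,\qquad \int\frac{\ell_\lambda^2}{\ell_\theta}\,d\pi=\exp\int_0^T\frac{(\lambda-\theta)^2}{\theta}. \tag{3.1}$$

If $N_z$ were exactly Poisson, the best function of it would be

$$\phi^*=A/B,\qquad A=\int_Qf(z)\,\ell_{\lambda_z}\,dz,\qquad B=\int_Q\ell_{\lambda_z}\,dz, \tag{3.2}$$

and any other rule $\phi$ would have excess risk $\int(\phi-\phi^*)^2B\,d\pi$. We replace the two integrals by short sums and choose their terms from the data.

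Put $M=\lceil n^{1/5}\rceil$, $J=\lceil n^{1/10}\rceil$ and $m=\lceil n^{3/4}\rceil$. By the *grid* we mean the numbers $i/n$ with $1\le i\le\lceil bn\rceil$. A *dictionary rule* consists of a value of $T$ as above and a function

$$\phi(N)=\sum_{j=1}^My_j\,\ell_{\theta_j}(N)\Big/\sum_{j=1}^M\ell_{\theta_j}(N). \tag{3.3}$$

Here each $y_j$ is in the grid, and each $\theta_j$ takes a constant grid value on each of $J$ equal subintervals of $[0,T]$.

Let $N_z'$ be the part of $N_z$ that comes from the first $n-m$ observations. The estimate $\hat f_n$ is selected from all the functions $z\mapsto\phi(N_z')$ by Lemma 2.4, using the last $m$ observations. Its definition involves neither $k$ nor $a$.

Call $G\subset Q$ *simple* if there are at most $n^{1/20}$ positive integrable functions $\theta$ such that every $z\in G$ satisfies
$$\int_0^T(\lambda_z-\theta)^2/\theta\le\tfrac1{20}\log n$$
for one of them.

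LEMMA 3.1. *For any norm, any $f\in\mathcal F$, $k\le n$, integer $1\le T\le(\log n)^p$ and simple set $G$,*

$$R(\hat f_n,f)-R_k^*(f)\le C\big\{\tau(k,T)+|Q\setminus G|+T\sqrt{\omega(J)}+n^{-1/20}\big\}. \tag{3.4}$$

Proof. We first pass to the Poisson model. A rule in (1.1) may be assumed to take values in $[0,b]$. Set it equal to zero when $t_k(z)>T$. This raises its risk by at most $b\,\tau(k,T)$ and makes it a function of $N_z$.

Each observation contributes to $N_z$ with probability $q\le bT/n$. Coupling the numbers of points shows that the laws of $N_z$ and $N_z'$ are within $nq^2+mq\le Cn^{-1/5}$ of the Poisson law in total variation. The Poisson risk of $\phi^*$ is therefore at most $R_k^*(f)+b\,\tau(k,T)+Cn^{-1/5}$.

Next we find a dictionary rule close to $\phi^*$ by sampling, as in the soft covering argument of Wyner (1975) and Han and Verdú (1993). Let $\bar\ell$ be the average of $\ell_\theta$ over the functions that make $G$ simple. By (3.1), $\int\ell_{\lambda_z}^2/\bar\ell\,d\pi\le n^{1/10}$ for $z\in G$. Draw $z_1,\dots,z_M$ independently and uniformly from $Q$. For $\psi=1$ or $\psi=f$, the Cauchy–Schwarz inequality with weight $\bar\ell$ gives

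$$E\int\Big|\frac1M\sum_j(\psi1_G)(z_j)\,\ell_{\lambda_{z_j}}-\int_G\psi(z)\,\ell_{\lambda_z}dz\Big|\,d\pi\le b\Big(\frac{n^{1/10}}M\Big)^{1/2}\le b\,n^{-1/20}.$$

Restoring the points outside $G$ adds at most $2b|Q\setminus G|$.

Round $f(z_j)$ to a grid value $y_j$, and round $\Pi_J\lambda_{z_j}$ to a grid valued function $\theta_j$. By (2.3),
$$E\int_0^T|\theta_j-\lambda_{z_j}|\le T\sqrt{b\,\omega(J)}+T/n.$$
Put $A'=M^{-1}\sum y_j\ell_{\theta_j}$ and $B'=M^{-1}\sum\ell_{\theta_j}$. By (3.1), some choice of the $z_j$ satisfies

$$\int(|A-A'|+|B-B'|)\,d\pi\le C\big\{|Q\setminus G|+T\sqrt{\omega(J)}+n^{-1/20}\big\}. \tag{3.5}$$

The dictionary rule $\phi=A'/B'$ obeys $|\phi^*-\phi|B\le|A-A'|+(b+1)|B-B'|$. Its excess Poisson risk is thus bounded by a constant multiple of (3.5). Applying it to $N_z'$ in place of the Poisson process costs a further $Cn^{-1/5}$.

Finally, the logarithm of the number of dictionary rules is at most $CMJ\log n\le Cn^{3/10}\log n$. Lemma 2.4, applied conditionally on the first $n-m$ observations, shows that the selection costs at most $Cn^{-1/5}$. ∎

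THEOREM 3.1. *Let the distance be Euclidean, $p\ge2$ and $a>0$. For every $f\in\mathcal F$ and every $k\le n$,*

$$R(\hat f_n,f)\le R_k^*(f)+\frac{Ck}{(\log n)^p}. \tag{3.6}$$

*If $k\le c\log n$, the last term may be replaced by $Cn^{-c}$. When $a=0$, (3.6) holds with its last term replaced by $C\{k/(\log n)^{(p+1)/2}\}^{2/3}$.*

Proof. By Lemma 2.1, the last two terms of (3.4) are at most $Cn^{-c}$ for every admissible $T$.

Suppose $a>0$. For $T=\lfloor(\log n)/(20b^2)\rfloor$ the whole cube is simple, with the single function $\theta=1$. Lemma 2.3 then gives the bound $Cn^{-c}$ for all $k\le a_0T/2$, and this implies (3.6) for those $k$.

For larger $k$ take $T=\lceil2k/a_0\rceil$. We may assume $T\le(\log n)^p$, since otherwise (3.6) follows from the boundedness of $\hat f_n$. Again $\tau(k,T)\le Cn^{-c}$. Apply Lemma 2.2 with $\delta=1$ and with $D$ the largest power of two not exceeding $c_1\log n$. By (2.2), the centers $\theta$ of the balls may be truncated to $[a_0,b]$, and then $\int(\lambda_z-\theta)^2/\theta\le3D/a_0$. For a small enough constant $c_1$ the set $G$ is simple. Since $|Q\setminus G|\le Ck/(\log n)^p$, (3.6) follows.

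Now let $a=0$. We may assume $k\le(\log n)^{(p+1)/2}$. Take $T=\lceil\{k(\log n)^{p+1}\}^{1/3}\rceil$, and apply Lemma 2.2 with $D$ as before and $\delta=D/T$. Replace each center by its positive part plus $\delta$. Then
$$\int(\lambda_z-\theta)^2/\theta\le(6\delta D+2\delta^2T)/\delta=8D,$$
so $G$ is simple for small $c_1$. The first two terms of (3.4) are at most $Ck/T+CT^2/(\log n)^{p+1}$, which is the stated bound. ∎

The gain over the original estimate can be of constant order. For Euclidean distance and $p\ge2$, let $f(z)=1+\alpha\cos(2\pi\nu z_1)$, with $\alpha>0$ small and $\nu=\lceil n^{1/p}\log\log n\rceil$. For every $k$, the Loftsgaarden–Quesenberry estimate truncated at $b$ has Lipschitz constant at most $Cn^{1/p}$. Integration by parts shows that it is asymptotically orthogonal to the cosine. Its squared error is therefore at least $\alpha^2/2-o(1)$, however $k$ is chosen.

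On the other hand, let $T=\lceil\log n\rceil$ and $\psi(t)=\Omega(2\pi\nu\rho(t))$. At distance more than $\rho(T)$ from the boundary, $\lambda_z=1+(f(z)-1)\psi$ on $[0,T]$. There the rule
$$1+\Big\{\sum_{t\in N_z}\psi(t)-\int_0^T\psi\Big\}\Big/\int_0^T\psi^2$$
is unbiased, and its variance is at most $b/\int_0^T\psi^2$, which tends to zero by (2.4). Hence $R_k^*(f)\to0$ for $k=\lceil2bT\rceil$, and Theorem 3.1 gives $R(\hat f_n,f)\to0$.

**4. The case of many neighbors.** We now show that the order $(\log n)^p$ cannot be exceeded. The density will be a random pattern too fine to be estimated. To a rule that knows the pattern, the profiles serve as a random code for the location of $z$.

THEOREM 4.1. *Let the distance be Euclidean, $p\ge2$ and $a\ge0$. If $\kappa>0$ and $\kappa(\log n)^p\le k\le n$ for all large $n$, then*

$$\liminf_{n\to\infty}\Delta(n,k)\ge V-C\kappa^{-1/(p-1)}. \tag{4.1}$$

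Together with Theorem 3.1 this proves (1.3).

Let $\Xi$ be a homogeneous Poisson process in $\mathbb R^p$. Put $g(y)=b$ if $\Xi$ has a point within distance $1$ of $y$, and $g(y)=a$ otherwise. Choose the rate $\mu$ of $\Xi$ so that $Eg(y)=1$. Then $\operatorname{var}g(y)=V$, and
$$\operatorname{cov}(g(y),g(y+u))=(b-1)^2(e^{\mu\gamma(u)}-1),\qquad\gamma=1_K*1_K .$$
Every power of $\gamma$ has a nonnegative Fourier transform, and the transform of $\gamma$ is at least $(v\cos1)^2$ on $|\xi|\le1$. The spectral density of $g$ is therefore at least $c$ on that ball.

For large $L$ define
$$w_y(r)=\int g(y+ru)\,\sigma(du)-1\qquad(L/2\le r\le L).$$
In this section, norms and inner products of such functions refer to the measure $pv\,r^{p-1}dr$.

LEMMA 4.1. *Fix $0<s\le1$. For all sufficiently large $L$ and all $y,y'$ the following hold.*

*(i) $E\|w_y-w_{y'}\|^2\le CL^p|y-y'|$.*

*(ii) $\Pr\{\|w_y\|^2<cL\}\le e^{-c\sqrt L}$. If $|y-y'|\ge s$, then $\Pr\{\|w_y-w_{y'}\|^2<cs^2L\}\le e^{-cs^4\sqrt L}$.*

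*(iii) If $|y-y'|>2L+2$, then $\Pr\{\|w_y-w_{y'}\|<\tfrac12\|w_y\|\mid w_y\}\le e^{-c\|w_y\|^2}$.*

Proof. By Jensen's inequality,
$$\|w_y-w_{y'}\|^2\le\int_{|u|\le L}\{g(y+u)-g(y'+u)\}^2du.$$
The integrand is nonzero with probability at most $C|y-y'|$. This gives (i).

For (ii) put $W=w_y-w_{y'}$. The spectral representation and (2.4) give
$$E\|W\|^2\ge c\int_{1/2\le|\xi|\le1}|1-e^{i\xi\cdot(y-y')}|^2\int_{L/2}^L\Omega(r|\xi|)^2r^{p-1}dr\,d\xi\ge cs^2L.$$

The restrictions of $\Xi$ to the unit lattice cubes are independent. At most $CL^p$ of them affect $W$, and at most $CL^{p-1}$ affect a given $W(r)$. Changing one of them alters $W(r)$ by at most $CL^{1-p}$, and only for $r$ in a set of length at most $C$. McDiarmid's inequality gives
$$\Pr\{|W(r)|>\beta\}\le2e^{-c\sqrt L},\qquad \beta=L^{(1-p)/2+1/4}.$$
Consequently $Z=\|\min(|W|,\beta)\|^2$ still has mean at least $cs^2L$. One cube changes $Z$ by at most $C\beta$, so the sum of the squared changes is at most $CL^p\beta^2=CL^{3/2}$. A second use of McDiarmid's inequality gives $\Pr\{Z<EZ/2\}\le e^{-cs^4\sqrt L}$. Since $\|W\|^2\ge Z$, this is the second claim of (ii). The first is proved in the same way with $W=w_y$.

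For (iii), fix a function $\psi$ on $[L/2,L]$. The variable
$$\langle w_{y'},\psi\rangle=\int_{L/2\le|u|\le L}\psi(|u|)\{g(y'+u)-1\}\,du$$
has mean zero. One cube changes it by at most $b$ times the integral of $|\psi|$ over the unit neighborhood of that cube, taken relative to $y'$. By the Cauchy–Schwarz inequality, the squared changes sum to at most $C\|\psi\|^2$. Thus $\langle w_{y'},\psi\rangle$ exceeds $\|\psi\|^2/2$ with probability at most $e^{-c\|\psi\|^2}$. Since $w_y$ and $w_{y'}$ are independent, we may take $\psi=w_y$. ∎

Proof of Theorem 4.1. Fix $0<\epsilon\le1$ and put
$$h=(\epsilon/n)^{1/p},\qquad L=C_1\epsilon^{-1}\log n,$$
where $C_1$ is a large constant. On $Q_1=Q\cap\{z_1\ge1/\log n\}$ let $f(z)=g(z/h)$. On the remaining strip let $f$ be the constant that makes its integral $1$. If that constant is outside $[a,b]$, use the uniform density instead. The variance of $\int_{Q_1}g(z/h)\,dz$ is at most $Ch^p$, so this exception has probability $o(1)$. It is absorbed in the $o(1)$ terms below, all of which are uniform in $z$.

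The first step is to show that every estimate has large average risk. We may assume $a\le\hat f\le b$. Fix $z\in Q_1$, resample $\Xi$ in the unit ball about $z/h$, and let $f'$ be the resulting density. Then $f'$ is independent of $g(z/h)$, and $\int|f-f'|\le Ch^p$. Samples of size $n$ from $f$ and $f'$ are therefore within $C\epsilon$ in total variation. An estimate computed from the second sample predicts $g(z/h)$ with mean squared error at least $V$. Hence

$$E\,R(\hat f,f)\ge V-C\epsilon-o(1). \tag{4.2}$$

The second step is to construct a rule, depending on $g$, whose average risk tends to zero when $k\ge2b\epsilon vL^p$. Let $\Gamma$ be the set of points of $L^{-p-1}\mathbb Z^p$ in $Q/h$. It has at most $n^2$ elements. If $r_k\le hL$, the rule returns $1$. Otherwise all distances up to $hL$ are among $r_1,\dots,r_k$, and the rule returns $g(\hat y)$, where $\hat y$ maximizes over $y'\in\Gamma$ the score
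$$S(y')=\frac1\epsilon\sum_{i:\ L/2\le r_i/h\le L}w_{y'}(r_i/h)-\langle w_{y'},1\rangle-\tfrac12\|w_{y'}\|^2 .$$

Consider a point $z$ whose ball of radius $hL$ lies in $Q_1$. The other points have volume $o(1)$. The number of observations in this ball has mean at most $b\epsilon vL^p\le k/2$, so $\Pr\{r_k\le hL\}\to0$. Put $y=z/h$. Then
$$E\{S(y')\mid g\}=\tfrac12\|w_y\|^2-\tfrac12d(y')^2,\qquad d(y')=\|w_{y'}-w_y\| .$$

Let $y_0$ be a point of $\Gamma$ nearest to $y$, and fix $0<s\le1$. By Lemma 4.1 and a union bound, the following hold together with probability $1-o(1)$:

- $d(y_0)\le1$;
- $d(y')^2\ge cs^2L$ for each of the at most $CL^{p(p+2)}$ points of $\Gamma$ with $s\le|y'-y|\le2L+2$;
- $d(y')^2\ge cL$ for every more distant point of $\Gamma$.

Condition on such a $g$, and let $|y'-y|\ge s$, so that $d(y')\ge2$ for large $n$. Apart from a constant, $S(y')-S(y_0)$ is a sum of $n$ independent terms bounded by $b/\epsilon$. Its mean is at most $-3d(y')^2/8$, and its variance is at most
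$$(b/\epsilon)\|w_{y'}-w_{y_0}\|^2\le3b\,d(y')^2/\epsilon.$$
Bernstein's inequality gives $\Pr\{S(y')\ge S(y_0)\mid g\}\le e^{-c\epsilon d(y')^2}$. Therefore
$$\Pr\{|\hat y-y|\ge s\}\le o(1)+CL^{p(p+2)}e^{-c\epsilon s^2L}+n^2e^{-c\epsilon L}.$$
This tends to zero for a choice of $C_1$ that depends on neither $s$ nor $\epsilon$.

The probability that $g$ is not constant on the ball of radius $s$ about $y$ is at most $Cs$. The average risk of the rule is thus at most $Cs+o(1)$, and since $s$ is arbitrary it tends to zero. With (4.2) we obtain $\liminf\Delta(n,k)\ge V-C\epsilon$.

It remains to choose $\epsilon$ so that $\kappa=2bvC_1^p\epsilon^{1-p}$. If this makes $\epsilon>1$, then (4.1) holds because its right side is negative for suitable $C$. ∎

**5. Other metrics.** A *facet* of $K$ is an intersection with a supporting hyperplane that has positive $(p-1)$-dimensional measure. When $p=1$ the two end points of $K$ are facets.

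THEOREM 5.1. *Let $p\ge1$ and $a\ge0$. If $K$ has no facet, then for every fixed $k$,*
$$\sup_{f\in\mathcal F}\{R(\hat f_n,f)-R_k^*(f)\}\to0 .$$
*If $K$ has a facet, then $\liminf\Delta(n,k)>0$ for every sequence $k$ with $1\le k\le n$.*

Proof. Suppose there is no facet, so that $p\ge2$. We first show that $\hat\sigma$ vanishes at infinity. For a Euclidean unit vector $u$, let $q_u$ be the density of $u\cdot U$, with $U$ uniform on $K$. By Brunn's theorem, $q_u^{1/(p-1)}$ is even and concave on its support. It vanishes at the end points because there is no facet. Thus $q_u$ is absolutely continuous and $\int|q_u'|=2q_u(0)$.

If $u_j\to u$, then $q_{u_j}\to q_u$ away from the end points, and concavity gives $q_{u_j}'\to q_u'$ almost everywhere. The $L^1$ norms also converge, so the derivatives converge in $L^1$.

Polar coordinates give $t^pEe^{itu\cdot U}=\int_0^tpx^{p-1}\hat\sigma(xu)\,dx$. Differentiating in $t$ and integrating by parts, we find
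$$\hat\sigma(tu)=\int e^{its}\big\{q_u(s)-p^{-1}(sq_u(s))'\big\}\,ds .$$
As $u$ varies, the functions in braces form a compact subset of $L^1$. The Riemann–Lebesgue lemma holds uniformly on such a set, so $\hat\sigma(\xi)\to0$ as $|\xi|\to\infty$.

It follows that $\xi\mapsto e_\xi$ is a continuous map into $L^2[0,1]$ that vanishes at infinity. Its range is precompact, and so $\omega(J)\to0$. For fixed $T$ the whole cube is simple when $n$ is large. Lemmas 3.1 and 2.3 bound the upper limit of the regret by $Ck/T$, and $T$ is arbitrary.

Now suppose that $F=\{x\in K:u\cdot x=1\}$ is a facet, where $u$ need not be a unit vector. Then $\sigma(F)>0$. Since $\Delta(n,k)$ is nondecreasing in $k$, we may take $k=1$. Put
$$\alpha=\tfrac12\min(1-a,b-1),\qquad g_\nu(x)=1+\alpha\cos(\nu\,u\cdot x).$$
As $\nu\to\infty$ we have $\int_Qg_\nu\to1$, and the normalized density $f_\nu$ lies in $\mathcal F$.

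Keep $n$ fixed, and let $\mathrm{Av}$ denote the limit of the average over $\nu\in[H,2H]$ as $H\to\infty$. Under $\mathrm{Av}$ we may replace $f_\nu$ by $g_\nu$. For almost every $(z,x_1,\dots,x_n)$, the numbers $u\cdot z,u\cdot x_1,\dots,u\cdot x_n$ are rationally independent. So for any estimate with values in $[a,b]$,
$$\mathrm{Av}\Big[\{\hat f(z)-g_\nu(z)\}^2\prod_ig_\nu(x_i)\Big]=\{\hat f(z)-1\}^2+\alpha^2/2 .$$
By dominated convergence, $\mathrm{Av}\,R(\hat f,f_\nu)\ge\alpha^2/2$.

Compare this with the rule $1+\beta\cos(\nu r_1)$, where $\beta>0$. Its averaged risk is at most
$$\beta^2+\frac{\alpha^2}2-2\alpha\beta\int_{Q^{n+1}}\mathrm{Av}\Big[\cos(\nu r_1)\cos(\nu\,u\cdot z)\prod_ig_\nu(x_i)\Big]\,dz\,dx .$$
The bracket expands into cosines with nonnegative coefficients, and each cosine has average $0$ or $1$. If the nearest point $x_i$ satisfies $(x_i-z)/r_1\in F$, then $r_1=u\cdot x_i-u\cdot z$, and the average is at least $\alpha/4$.

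The set of such configurations has volume $\pi_n\to\sigma(F)$. Taking $\beta=\alpha^2\pi_n/4$ gives $\Delta(n,1)\ge\alpha^4\pi_n^2/16$. ∎

**6. A simpler estimator for a special case.** The original estimate uses only the one distance $r_k$. For rules of that kind, $k$ may be far larger than in Theorem 3.1. In this section the distance is Euclidean, $p\ge2$ and $a>0$, and we put
$$R_k^\circ(f)=\inf_\phi R(\phi(r_k),f),$$
with $\phi$ any Borel function of one variable. Set
$$T=\frac8{a_0}(k+\log n),\qquad \eta=\Big(\frac Tn\Big)^{1/3},\qquad m=\Big\lceil\frac{\eta n}{\sqrt k}\Big\rceil,\qquad J=\Big\lceil\frac T{\eta\sqrt k}\Big\rceil .$$

If $\eta$ exceeds a suitable small constant, put $\tilde f_{n,k}=1$. Otherwise let $t(z)$ be the $k$th smallest of the numbers $nv|X_i-z|^p$ with $i\le n-m$. Divide $[0,\infty)$ into $J$ equal subintervals of $[0,T]$ and the ray $(T,\infty)$. Their inverse images under $t(\cdot)$ partition $Q$. Writing $Q(z)$ for the cell that contains $z$, define

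$$\tilde f_{n,k}(z)=\frac{\#\{i>n-m:\ X_i\in Q(z)\}}{m\,|Q(z)|}, \tag{6.1}$$

truncated to $[a,b]$. This is a histogram whose cells are level bands of the original estimate, and it is a continuous analogue of the Good–Turing formula. It compares neighbor distances seen from observations with those seen from arbitrary points, as van Lieshout and Baddeley (1996) do for another purpose.

THEOREM 6.1. *Let the distance be Euclidean, $p\ge2$ and $a>0$. For all $f\in\mathcal F$ and $k\le n$,*

$$R(\tilde f_{n,k},f)\le R_k^\circ(f)+C\{(k+\log n)/n\}^{1/3}. \tag{6.2}$$

*Moreover, $k$ can be chosen from the data so that the resulting estimate $\tilde f_n$ satisfies*

$$R(\tilde f_n,f)\le\min_{k\le n}\big\{R_k^\circ(f)+C(k/n)^{1/3}\big\}+Cn^{-1/4}\sqrt{\log n}. \tag{6.3}$$

Proof. We may assume that $\eta$ is small, so that $k\le n/4$, $m\le n/2$ and (2.2) holds on $[0,T]$.

By the theory of coverages, the $k$th distance in a sample of size $N$ is a fixed function of a Beta$(k,N-k+1)$ variable $Y$. Increasing $N$ by one multiplies the Beta density by $(1-x)/(1-EY)$. For $k\le N/2$ this changes the density in $L^1$ by
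$$E|Y-EY|/(1-EY)\le2\sqrt k/N.$$
Removing $m$ observations therefore changes $R_k^\circ(f)$ by at most

$$C\sqrt k\,m/n. \tag{6.4}$$

For the present $m$ this is at most $C\eta$.

The density of $t(z)$ is $q_z=\beta_z\lambda_z$. Here $\beta_z(t)$ is the density of $nY$, with $N=n-m$, evaluated at $\int_0^t\lambda_z$. The function $\beta_z$ is unimodal, and by Stirling's formula it is at most $C/\sqrt k$. Put $q_z'=(\Pi_J\beta_z)(\Pi_J\lambda_z)$ on $[0,T]$, and $q_z'=0$ beyond. By (2.2),
$$\int\big(\sqrt{q_z}-\sqrt{q_z'}\big)^2dt\le2b\int_0^T|\beta_z-\Pi_J\beta_z|+\frac C{\sqrt k}\|\lambda_z-\Pi_J\lambda_z\|^2+\Pr\{t(z)>T\}.$$

By unimodality the first term is at most $CT/(J\sqrt k)\le C\eta$. By (2.3) and Lemma 2.1, the integral of the second over $Q$ has the same bound. By Chernoff's inequality the third is at most $e^{-a_0T/16}\le n^{-1/2}$. Thus

$$\int_Q\int\big(\sqrt{q_z}-\sqrt{q_z'}\big)^2dt\,dz\le C\eta. \tag{6.5}$$

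Let $B=\int_Qq_z\,dz$ and $\phi=\int_Qf(z)q_z\,dz/B$, so that $\phi$ is the best function of $t(z)$. Define $B'$ and $\phi'$ likewise from $q_z'$, reading $0/0$ as $1$. Then
$$(\phi-\phi')(B+B')=\int_Q\{2f(z)-\phi-\phi'\}(q_z-q_z')\,dz .$$
The Cauchy–Schwarz inequality yields
$$(\phi-\phi')^2B\le8b^2\int_Q\big(\sqrt{q_z}-\sqrt{q_z'}\big)^2dz.$$
By (6.5), the risk of $\phi'$ exceeds that of $\phi$ by at most $C\eta$.

Now $\phi'(t(z))$ is constant on each cell. Given the first $n-m$ observations, the integrated squared bias of the histogram (6.1) is therefore at most $\|\phi'(t(\cdot))-f\|^2$. Its integrated variance is at most $b(J+1)/m\le C\eta$. This proves (6.2).

For (6.3), reserve $\lceil\sqrt n\rceil$ observations, form the estimates (6.1) for all $k$ from the rest, and select one by Lemma 2.4. For $k\le n/4$, (6.4) shows that the reservation costs at most $C\sqrt{k/n}$. For larger $k$ the bound is trivial. The selection costs at most $Cn^{-1/4}\sqrt{\log n}$. ∎
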